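# Distributed Submodular Cover with Linearly Many Oracle Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular cover asks for a smallest set of items whose utility reaches a target. It is the problem behind public-private data summarization, for which Mirzasoleiman, Zadimoghaddam and Karbasi designed the distributed algorithm FASTCOVER. That algorithm evaluates all $n$ items at each of about $\epsilon^{-1}\log M$ thresholds, where $M$ is the largest value of a single item. To our knowledge, every earlier algorithm with a logarithmic approximation ratio, sequential or distributed, pays a comparable logarithmic factor in its number of oracle queries.

We remove this factor. Our algorithm, LEANCOVER, returns a cover of expected size at most $(1+\epsilon)(1+\ln M)|\mathrm{OPT}|$ using $O(n/\epsilon)$ expected queries, whatever the values of $M$, the target and $|\mathrm{OPT}|$. Linear dependence on $n$ is optimal. With the space per machine that FASTCOVER allows, and under a mild bound on $\log M$, the algorithm takes $O(\epsilon^{-1}\log 2M)$ expected MapReduce rounds.

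## 1 Introduction

A good summary of a dataset is a small subset that retains a prescribed amount of its utility. When the utility has diminishing returns, finding such a subset is the submodular cover problem. The greedy algorithm solves it within a factor $1+\ln M$ [2]. Even for set cover, no polynomial-time algorithm beats $\ln M-O(\ln\ln M)$ unless P = NP [3]. Research on large instances has therefore concentrated on the cost of reaching the greedy guarantee.

FASTCOVER [1] does so on $m$ machines. For target $L$ and optimum size $k$, its main theorem gives size $k\ln(L)/(1-\epsilon)$ in
$$\log_{3/2}(n/(km))\,(1+\log(M)/\epsilon)+\log_2L$$
rounds, with space $\max\{n/m,\ mk/(1-\epsilon)\}$. Each round makes $n$ oracle queries. A linear cost per threshold may look unavoidable, because an item that is useless at one threshold can be essential at the next.

In this paper, we show that linearly many queries suffice for all thresholds together. LEANCOVER has three ingredients.

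1. **Rare tests.** An item is tested individually only at a few random times. An optimal item that is often valuable is eventually picked, and this can happen only once.
2. **Block tests.** An item worth $w$ times the threshold must be found $w$ times sooner. One query detects it inside a block of $w$ items, so the higher rate costs no more queries. This already reduces the overhead from $\log M$ to $\log\log M$.
3. **Tournaments.** The value of a random batch is concentrated. Repeated halving can therefore find such an item in a batch much longer than $w$, which makes the costs of the different scales summable.

## 2 Problem Statement: Submodular Cover with Few Queries

Let $V$ be a set of $n$ items, and let $f:2^V\to\mathbb Z_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. Write $\Delta(A|S)=f(S\cup A)-f(S)$. For an integer target $1\le L\le f(V)$, a *cover* is a set $S$ with $f(S)\ge L$. Replacing $f$ by $\min\{f,L\}$, we assume $f(V)=L$. Fix a smallest cover OPT, and put $k=|\mathrm{OPT}|$ and $M=\max_x f(\{x\})$. The algorithm does not know $k$.

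A *query* returns $f(A)$ for one set $A$. In the MapReduce model with space $s$, a machine stores, sends and receives $O(s)$ items or words per round, and it evaluates $f$ only on items it holds. As in [1], every machine also keeps the current summary, whose new items are broadcast by a coordinator.

**Related Work:** DISCOVER [4] and FASTCOVER [1] are the closest distributed algorithms. The sample-and-prune method of Kumar et al. [5] (see also Liu and Vondrák [6]) handles one threshold in a constant number of rounds with space about $\sqrt{nk}$. Our round bound comes from that method. Fahrbach et al. [7] and Ran et al. [8] give cover algorithms of polylogarithmic adaptivity, a measure that we do not improve.

For queries, the decreasing-threshold method of Badanidiyuru and Vondrák [9] gives $O(\epsilon^{-1}n\log M)$ when applied to cover. Soma and Yoshida [10] and Chen and Crawford [11] develop fast cover algorithms along these lines. Cardinality-constrained maximization admits linear-query algorithms [12, 13, 14], but using one for cover takes a call for each constant-factor decrease of $L-f(S)$.

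Several of our tools have precedents. Random single-item tests appear in stochastic greedy [12]. Testing blocks goes back to group testing [15] and was used for submodular maximization by Kuhnle [13]. Charging failures to newly discovered optimal items is related to the analysis of Barbosa et al. [16]. Locating one large coordinate among many small ones is a theme of adaptive sparse recovery [17].

## 3 Application to Public-Private Data Summarization

In the public-private problem, user $u$ sees the public items $V^P$ and her own items $V_u$, and she requires utility $Q$. The reduction in [1] covers the single function
$$f(S)=\sum_u\min\{f_u(S\cap(V^P\cup V_u)),\,Q\}.$$
One query to $f$ is thus a poll of all users. The parameter $M$ grows with the number of users and with the precision of their utilities. With LEANCOVER, the bound on the number of polls depends on neither.

## 4 LEANCOVER for Distributed Submodular Cover

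A *block* $B$ is a sequence of items, and its length $|B|$ counts repetitions. A *list* consists of slots, each holding a block or nothing. To *scan* a list at threshold $\tau$, visit its slots in uniformly random order and *accept* each block $B$ with $\Delta(B|S)\ge\tau|B|$, adding its items to $S$. Random items are always independent and uniform in $V$.

LEANCOVER runs one *epoch* per threshold, and each epoch scans three lists. The Cap list removes very large marginal values. The Thin list makes moderately large ones rare. The Probe list searches for those that remain.

> **Algorithm 1: LEANCOVER**
>
> 1. Compute $M$. Set $\eta=\epsilon/30$, $\Gamma=\lceil1+\ln M\rceil$, $T=\lceil\log_{1+\eta}M\rceil$, $\tau_t=(1+\eta)^{T-t}$ and $\Lambda_t=T-t+\Gamma$.
> 2. If $\Gamma>n$, return $V$. Otherwise set $S\leftarrow\emptyset$ and $\beta\leftarrow L/\tau_0$.
> 3. For $t=1,\dots,T$, run lines 4–8, with all scans at threshold $\tau_t$.
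> 4. Increase $\beta$ by $\eta(L-f(S))/\tau_{t-1}$. If $\beta\ge n$, return $V$.
> 5. Set $K=(L-f(S))/\tau_t$. If $K<1$, end the epoch. Otherwise set $J=\lfloor\log_2\min\{K,\Gamma\}\rfloor$.
> 6. *Cap.* Split $V$ into $\lceil n/\Gamma\rceil$ blocks of length at most $\Gamma$. Scan them.
> 7. *Thin.* Make $\lceil K\rceil$ independent slots. A slot holds $2^j$ random items with probability $2^{-j/2}/4$, for $0\le j\le J$, and is otherwise empty. Scan them.
> 8. *Probe.* Let $S'$ be the current summary. For each $0\le j\le J$, fill $N_t=\lceil8n/\Lambda_t\rceil$ slots by independent calls to PROBE$(j,S',K)$. Scan all these slots as one list.
> 9. Scan all $n$ singletons at threshold 1, and return $S$.

> **Algorithm 2: PROBE$(j,S',K)$**
>
> 1. Let $d_j$ be the largest integer $d\ge1$ with $2d\le j-16$ and $2^{j+2d}\le\eta K$. If there is none, let $d_j=0$.
> 2. With probability $1-2^{-d_j}$, return nothing. Otherwise toss a fair coin.
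> 3. On heads, return $2^j$ random items.
> 4. On tails, draw a sequence of $2^{j+d_j}$ random items. Repeat $d_j$ times: cut the sequence in the middle and keep a half with the larger value of $\Delta(\cdot|S')$. Return the remaining $2^j$ items.

**Theorem 4.1.** *For every $0<\epsilon\le1$, LEANCOVER always returns a cover, and:*

1. *the expected size of the cover is at most $(1+\epsilon)(1+\ln M)|\mathrm{OPT}|$;*
2. *the expected total number of queries is $O(n/\epsilon)$;*
3. *for every space bound $s\ge\max\{\sqrt{n|\mathrm{OPT}|},\ \Gamma^{3/2}\}$, it runs on $O(\lceil n/s\rceil)$ machines in $O(\epsilon^{-1}\log2M)$ expected rounds, with the same query bound.*

Part 2 is the main contribution, and to our knowledge it is new even on a single machine. In comparison with [1], the ratio $1+\ln M$ is at most $\ln L$ once $L\ge eM$. The space bound of FASTCOVER is always at least $\sqrt{nk}$, and part 3 drops both the factor $\log(n/(km))$ and the term $\log L$ from its round bound.

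Our size bound holds in expectation, whereas that of FASTCOVER holds on every run (see Remark A.8). We also count queries in the standard way, regardless of their size. One of our queries may contain $O(\log^{3/2}2M)$ items outside the summary.

Theorem 4.1 moves sampled items between machines. If the data must stay in place, as it does in FASTCOVER, the overhead is doubly logarithmic.

**Theorem 4.2.** *Fix any balanced partition of $V$ among $m$ machines, each holding at least $\Gamma$ items, and let $s=\max\{n/m,mk\}$. A variant of LEANCOVER attains the size and round bounds of Theorem 4.1 with $O(\epsilon^{-1}n\log\log4M)$ queries. Items leave their machines only to go to the coordinator, which broadcasts those it accepts.*

No bound of the form $o(n)$ can hold on all instances.

**Proposition 4.3.** *For every constant $C$, an algorithm that returns a cover of expected size at most $C(1+\ln M)k$ on every instance needs $\Omega(n)$ expected queries in the worst case.*

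**Proof sketch.** Measure marginal values in units of the current threshold. The size of the summary is controlled by the sum, over epochs, of the remaining deficit $L-f(S)$. If the deficit substantially exceeds $k$, some optimal items have marginal value above 1. We show that an item of value $w\ge1$ is then picked with probability about $w/\Lambda_t$. Only $k$ optimal items can ever be picked, so the total excess is small.

A tournament can miss such an item for two reasons. Other large items may distort the comparisons, but the Thin list makes these rare. The rest of the batch may also cover the item and hide it. However, $\eta K$ random items cover only an $O(\eta)$ fraction of the deficit $K$, so little can be hidden in this way. Appendix A contains the complete proofs. ∎

## 5 Conclusion

We showed that the greedy guarantee for submodular cover can be approached with a constant number of queries per item on average, in logarithmically many MapReduce rounds. The results are asymptotic, and we report no experiments. The tournaments take effect only for very large $M$, so the variant in Theorem 4.2 is the natural one to implement. We leave open whether linear query complexity is possible on a fixed partition or with item costs. Our lower bound uses bounded $M$, and it is also open whether it holds for every growth rate of $M$.

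## A Omitted Proofs

We bound the size, the queries and the rounds separately. If $\Gamma>n$, then $n<1+\ln M$ and returning $V$ is correct. So assume $\Gamma\le n$.

For the size bound, consider the *full run*, which ignores the early return in line 4. We use the following notation for it.

- $R_t$ is the value of $L-f(S)$ after epoch $t$, with $R_0=L$.
- $\kappa_t=R_t/\tau_t$. The value of $K$ in epoch $t$ is then $K_t=(1+\eta)\kappa_{t-1}$.
- $a_t$ is the total length of the blocks accepted in epoch $t$.
- $c_t$ is the number of items of OPT that first enter $S$ in epoch $t$, and $k_t=k-\sum_{u<t}c_u$.

The final value of $\beta$ is
$$\beta^*=\kappa_0+\eta\sum_{t=0}^{T-1}\kappa_t .$$
Since $L\le kM$ and $\tau_0\ge M$, we have $\kappa_0\le k$.

**Lemma A.1.** *The total length accepted in the full run is at most $\beta^*$. LEANCOVER returns a cover of size at most $\beta^*$.*

*Proof.* The acceptance rule gives $a_t\le(R_{t-1}-R_t)/\tau_t=(1+\eta)\kappa_{t-1}-\kappa_t$. Line 9 accepts at most $R_T=\kappa_T$ items. These bounds sum to $\beta^*$.

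After line 9, all marginal values are below 1. They are integers, so they are zero, and hence $f(S)=f(V)$. If the algorithm instead returns $V$ in line 4, then $n\le\beta\le\beta^*$. ∎

For the next three lemmas, fix an epoch $t$ and condition on the preceding epochs. Write $K=K_t$ and $g_S(A)=\Delta(A|S)/\tau_t$. When $K\ge1$, let $S'$ and $S''$ be the summaries after the Thin and Probe scans.

After the Cap scan, each item is in $S$ or belongs to a rejected block of length at most $\Gamma$. Also $g_S(V)\le K$. For the rest of the epoch we therefore have
$$g_S(x)\le\min\{K,\Gamma\}<2^{J+1}\qquad\text{for all }x\in V. \tag{1}$$
Call $S'$ *quiet* if $\mathbb E_x[g_{S'}(x)^{3/2}]\le4$ for a random item $x$.

**Lemma A.2.** *If $K\ge1$, then $K\Pr[S'\text{ is not quiet}]\le8\,\mathbb E[a_t]$.*

*Proof.* Let $\nu(S)$ be the expected length accepted from one fresh Thin slot when the summary is $S$. By submodularity, $\nu(S)$ does not increase as $S$ grows. Summing over the $\lceil K\rceil$ slots gives $\mathbb E[a_t]\ge K\,\mathbb E[\nu(S')]$. It remains to show that $\nu(S')<1/8$ implies that $S'$ is quiet.

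Put $\pi_j=\Pr_x[g_{S'}(x)\ge2^j]$. A block of length $2^j$ is accepted if it contains such an item. This has probability $1-(1-\pi_j)^{2^j}\ge\frac12\min\{1,2^j\pi_j\}$. Thus
$$\nu(S')\ge\frac18\sum_{j=0}^J2^{j/2}\min\{1,2^j\pi_j\}.$$
If $\nu(S')<1/8$, none of the minima equals 1, and so $\sum_j2^{3j/2}\pi_j<1$. By (1),
$$\mathbb E_x[g_{S'}(x)^{3/2}]\le1+\sum_{j=0}^J2^{3(j+1)/2}\pi_j<1+2^{3/2}<4.\qquad∎$$

To account for hidden items, let $D$ be a fresh sequence of $\lfloor\eta K\rfloor$ random items, used only in the analysis. Define
$$p_j(o,S)=\Pr_D\big[g_{S\cup D}(o)\ge2^j\big].$$
This quantity does not increase as $S$ grows, and it is zero when $o\in S$.

**Lemma A.3.** *Let $S'$ be quiet, and fix $S\supseteq S'$, $o\in V$ and $0\le j\le J$. With probability at least $2^jp_j(o,S)/(8n)$, a fresh call to PROBE$(j,S',K)$ returns a block that contains $o$ and is accepted at summary $S$.*

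*Proof.* Write $w=2^j$, $d=d_j$, $b=2^dw$ and $p=p_j(o,S)$. We may assume $p>0$. Then $g_S(o)\ge w$, so every block of length $w$ containing $o$ is accepted. Since $w\le\Gamma\le n$, a sequence of $w$ random items contains $o$ with probability at least $w/(2n)$. This settles the case $d=0$.

For $d\ge1$, let $\rho=\Pr[g_{S\cup C}(o)\ge w]$, where $C$ consists of $b$ random items.

*Case 1: $\rho<1/2$.* Since $2^db\le\lfloor\eta K\rfloor$, the sequence $D$ contains $2^d$ independent segments of length $b$. The event $g_{S\cup D}(o)\ge w$ implies the corresponding event for each segment. Hence $p\le\rho^{2^d}\le2^{-d}$. The heads branch alone succeeds with probability at least $2^{-d-1}w/(2n)\ge wp/(4n)$.

*Case 2: $\rho\ge1/2$.* Consider the tails branch. Fix one of the $b$ positions and condition on it holding $o$. Let $C'$ be the other $b-1$ items. With probability at least $\rho\ge1/2$,
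$$g_{S\cup C'}(o)\ge w. \tag{2}$$

Write $g=g_{S'}$ and $u=w/2$. By Markov's inequality, the probability that some item $x$ of $C'$ has $g(x)\ge u$ is at most $4b/u^{3/2}$. Conditioned on there being no such item, the items of $C'$ remain independent and identically distributed, with
$$\mathbb E\big[g(x)^2\mid g(x)<u\big]\le\mathbb E\big[\min\{g(x),u\}^2\big]\le4\sqrt u .$$

We use the Efron–Stein inequality [18]: if $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th variable, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$. Deleting an item $x$ from a sequence lowers its $g$-value by an amount in $[0,g(x)]$. Under our conditioning, the $g$-value of any $h$ fixed positions of $C'$ therefore has variance at most $4h\sqrt u$.

To survive, the fixed position must win one comparison between halves of length $h$ for each $h=b/2,b/4,\dots,w$. Write its own half as $A$ together with $o$, and the opposing half as $A'$ together with a last item $x$. Then $A$ and $A'$ are independent and identically distributed. Chebyshev's inequality gives
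$$\Pr[g(A')-g(A)>u]\le8h/u^{3/2}.$$
The values of $h$ sum to less than $b$. Removing the conditioning, the probability that $C'$ has an item with $g(x)\ge u$, or that one of these deviations occurs, is at most
$$12b/u^{3/2}=12\cdot2^{3/2}\cdot2^{d-j/2}\le34\cdot2^{-8}<1/4 .$$

So with probability at least $1/4$, (2) holds and none of these bad events occurs. In every comparison we then have
$$g(A'\cup\{x\})<g(A)+2u=g(A)+w\le g(A\cup\{o\}).$$
The last inequality follows from (2) and submodularity, because $S'\cup A\subseteq S\cup C'$. Thus $o$ survives the tournament.

Condition (2) forces $o\notin C'$, so these successful events are disjoint for different positions. The tails branch therefore contributes at least $2^{-d-1}\cdot(b/n)\cdot(1/4)=w/(8n)$. ∎

We can now charge the deficit at the end of an epoch to the optimal items picked during it.

**Lemma A.4.** *Conditioned on the preceding epochs,*
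$$\mathbb E[\kappa_t]\le k_t+\Lambda_t\mathbb E[c_t]+3\eta K_t+8\,\mathbb E[a_t].$$

*Proof.* If $K=0$, the claim is trivial. If $0<K<1$, then $S$ is not a cover, so $k_t\ge1>\kappa_t$. Assume $K\ge1$.

Condition further on the Cap and Thin scans, and suppose that $S'$ is quiet. Reveal the order of the Probe slots, and then reveal their contents one at a time. Suppose the summary is $S$ when a slot of type $j$ is reached. By Lemma A.3, an item $o$ first enters at this slot with conditional probability at least $2^jp_j(o,S)/(8n)$. Moreover, $p_j(o,S)\ge p_j(o,S'')$ on every run. An item first enters at most once, so summing over the slots gives
$$\Pr[o\text{ first enters during Probe}]\ \ge\ \frac1{\Lambda_t}\,\mathbb E\sum_{j=0}^J2^jp_j(o,S'')\ \ge\ \frac{\mathbb E[g_{S''\cup D}(o)]-1}{\Lambda_t}. \tag{3}$$
The last step uses (1) and the inequality $\sum_{j\le J}2^j\mathbf 1[X\ge2^j]\ge X-1$, valid for $0\le X<2^{J+1}$.

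Sum (3) over the $k_t$ optimal items missing at the start of the epoch. Since OPT is a cover,
$$\sum_o g_{S''\cup D}(o)\ge g_{S''\cup D}(V)=\kappa_t-g_{S''}(D).$$
Quietness and Jensen's inequality give $\mathbb E_x[g_{S'}(x)]\le4^{2/3}<3$, and hence $\mathbb E[g_{S''}(D)]\le3\eta K$. For quiet $S'$ we conclude that $\mathbb E[\kappa_t]\le k_t+\Lambda_t\mathbb E[c_t]+3\eta K$.

When $S'$ is not quiet, use $\kappa_t\le K$. By Lemma A.2, these outcomes contribute at most $8\,\mathbb E[a_t]$. ∎

**Lemma A.5.** $\mathbb E[\beta^*]\le(1+\epsilon)(1+\ln M)k$.

*Proof.* On every run, the choice $\Lambda_t=T-t+\Gamma$ gives
$$\sum_{t=1}^T(k_t+\Lambda_tc_t)=kT+\Gamma\sum_{t=1}^Tc_t\le k(T+\Gamma).$$
We also have $3\eta\sum_tK_t\le3(1+\eta)\beta^*\le4\beta^*$, and $\sum_ta_t\le\beta^*$ by Lemma A.1. Summing Lemma A.4 over the epochs yields
$$\sum_{t=1}^T\mathbb E[\kappa_t]\le k(T+\Gamma)+12\,\mathbb E[\beta^*].$$
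Substitute this into the definition of $\beta^*$. Using $\eta T\le\eta+(1+\eta)\ln M$ and $\Gamma\le2+\ln M$, we obtain
$$(1-12\eta)\,\mathbb E[\beta^*]\le(1+\eta)k+\eta k(T+\Gamma)\le(1+4\eta)(1+\ln M)k .$$
Finally, $(1+4\eta)/(1-12\eta)\le1+30\eta$ for $\eta\le1/30$. ∎

We now return to the actual run. Line 4 guarantees that the executed epochs satisfy
$$\sum_tK_t\le(1+\eta)n/\eta. \tag{4}$$
We will also use $T\le2\Gamma/\eta$.

**Lemma A.6.** *LEANCOVER makes $O(n/\epsilon)$ expected queries.*

*Proof.* The value $f(S)$ is always known, so testing a block takes one query. Lines 1 and 9 take $2n$ queries. The Cap scans take at most $T\lceil n/\Gamma\rceil=O(n/\eta)$. The Thin scans take $O(n/\eta)$ by (4).

Filling and testing one Probe slot of each type takes, in expectation, at most
$$Z_t=\sum_{j=0}^J2^{-d_j}(2d_j+1)$$
queries. We have $d_j=0$ only if $j\le17$ or $\eta K/4<2^j\le K$, which allows $O(\log(1/\eta))$ indices. If $d_j=d\ge1$, then by maximality either $j-16\in\{2d,2d+1\}$ or $\eta K/4<2^{j+2d}\le\eta K$. So each $d\ge1$ occurs for at most four indices. Hence $Z_t=O(\log(1/\eta))$. Also $Z_t\le\frac32(J+1)\le3K_t$.

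Finally, $\sum_t1/\Lambda_t\le1+\ln(1+T/\Gamma)=O(\log(1/\eta))$. The Probe lists therefore cost, in expectation,
$$\sum_t(8n/\Lambda_t+1)Z_t=O(n\log^2(1/\eta))+3\sum_tK_t=O(n/\eta).\qquad∎$$

**Lemma A.7.** *Under the space bound of Theorem 4.1, LEANCOVER can be simulated in $O(\Gamma/\eta)$ expected rounds, with each block tested at most twice.*

*Proof.* If $s\ge n$, use one machine. Otherwise put $q=s/n$. Since $s\ge\sqrt n$, sorting, prefix sums and fetching records by index take $O(1)$ rounds on $O(n)$ records [19, 20].

*Generating the lists.* The *volume* of a list is its number of slots plus the number of items used to fill them. The Cap lists and the final list have volume $O(n)$. A Probe slot of type $j$ draws at most $2^j$ items in expectation, so a Probe list has expected volume $O(N_t\Gamma)=O(n)$. A Thin slot draws at most $\sqrt\Gamma$ items in expectation. By (4), the expected volume of all lists together is $O(n\Gamma/\eta)$.

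Each slot draws at most $\Gamma^{3/2}\le s$ items, so one machine can run its whole tournament. We generate a list in scanning order, in pieces of volume $O(n)$. Fetching and processing the pieces takes $O(\Gamma/\eta)$ expected rounds in total.

*Scanning a list.* Suppose the list has $N$ slots, and let $r=\lceil qN\rceil$. The coordinator scans the first $r$ slots and broadcasts the resulting summary. The other machines test the remaining blocks against that summary and discard those that fail. The coordinator then scans the survivors in order. By submodularity, a discarded block would also have failed at its own turn, so the simulation is exact.

Condition on the unordered contents of the list, and let $\ell$ be their total length. The first $r$ slots have expected length at most $q\ell+\Gamma$. Let $P_i$ be the total length of the blocks after position $i$ that would be accepted at the summary reached after $i$ slots. Then $P_i$ is nonincreasing in $i$. The next slot is uniform among the remaining ones, so the expected length accepted from it is at least $P_i/N$. Summing over $i<r$ gives
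$$q\,\mathbb E[P_r]\le\mathbb E[\text{length accepted from the list}].$$
The survivors have total length $P_r$.

There are at most $3T+1$ lists. By Lemmas A.1 and A.5, the expected number of items sent to the coordinator is
$$O(qn\Gamma/\eta)+O((T+1)\Gamma)+\mathbb E[\beta^*]/q=O(s\Gamma/\eta+nk\Gamma/s)=O(s\Gamma/\eta),$$
where we used $\Gamma\le s$ and $nk\le s^2$. Receiving them in groups of $O(s)$ adds $O(\Gamma/\eta)$ expected rounds. ∎

**Proof of Theorem 4.1.** Feasibility and part 1 follow from Lemmas A.1 and A.5. Parts 2 and 3 follow from Lemmas A.6 and A.7. ∎

**Proof of Theorem 4.2.** Let $V_1,\dots,V_m$ be the parts. Form the Cap blocks inside the parts. There are at most $2n/\Gamma$ of them, because $m\le n/\Gamma$. Omit the Thin scan. For the Probe list, machine $i$ creates $\lceil8|V_i|/\Lambda_t\rceil$ slots of each type $j$, each holding $2^j$ independent uniform items of $V_i$.

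Let $o\in V_i$ have $g_S(o)\ge2^j$. Since $2^j\le\Gamma\le|V_i|$, each such slot adds $o$ with probability at least $2^j/(2|V_i|)$. Thus (3) holds with $D=\emptyset$, with no need for quietness. Lemmas A.4 and A.5 follow as before.

An epoch has $O(n/\Gamma)$ slots of each of at most $1+\log_2\Gamma$ types. The total number of queries is therefore $O(\eta^{-1}n\log2\Gamma)$. In each epoch, the blocks of machine $i$ are local and have total length $O(|V_i|)$. The scanning argument of Lemma A.7 applies, with only slot identifiers being sorted, and gives the round bound. ∎

**Proof of Proposition 4.3.** Fix an integer $M\ge2C(1+\ln M)$, let $L=M$, and take $n\ge M$. For $o\in V$, define
$$f_o(A)=\min\{M,\ |A|+M\cdot\mathbf 1[o\in A]\}.$$
This function is monotone and submodular, and it has $k=1$. Suppose the algorithm makes at most $Q$ expected queries on every $f_o$. By Markov's inequality, with probability at least $1/4$ it makes at most $4Q$ queries and returns fewer than $M$ items. Such a cover contains $o$.

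Now fix the random bits and answer all queries by $\min\{M,|A|\}$. This run agrees with the run on $f_o$ until it queries or returns a set of fewer than $M$ items that contains $o$. For uniform $o$, the probability that this happens among the first $4Q$ queries and the output is at most $(4Q+1)M/n$. Hence $(4Q+1)M/n\ge1/4$, and $Q=\Omega(n)$. ∎

**Remark A.8.** *The guarantees can be amplified. Run LEANCOVER with accuracy $\epsilon/2$, and stop it if its queries or rounds exceed $16/\epsilon$ times their bounds in Theorem 4.1. By Markov's inequality, it finishes with size at most $(1+\epsilon)(1+\ln M)k$ with probability at least $\epsilon/4-\epsilon/8=\epsilon/8$. Run $\lceil8\epsilon^{-1}\ln(1/\delta)\rceil$ copies on separate machines and return the smallest cover, or $V$ if none finishes. For fixed $\epsilon$, this attains the size bound with probability at least $1-\delta$, using $O(n\log(2/\delta))$ queries and $O(\log2M)$ rounds on every run.*
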